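# On the Excess of Isolated Physical Load Flow Solutions over the Adjacency Polytope Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency polytope (AP) bound of Chen and Mehta limits the number of isolated complex solutions of the load flow equations. It was also put forward as a bound on the number of isolated physical solutions. This paper shows that the second statement holds for radial networks, can fail with a single cycle, and can fail by an exponential factor. We work in their model, where the admittance matrix need not be symmetric, injections may vanish, and singular solutions are counted if they are isolated. Among connected networks with $n$ PQ buses and $g$ independent cycles, $1\le g\le n/24$, the maximum number of isolated non-deficient physical solutions is $2^n(\Theta(n/g))^{2g}$. The lower bound comes from networks whose AP bound is only $(3/2)^g2^n$. We also exceed the AP bound on a passive 200 bus network with one cycle and one phase shifter. The examples are necessarily non-generic.

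## 1. Introduction

The load flow equations describe the steady states of a power network, and they usually have many solutions. For $n$ non-reference buses, Baillieul and Byrnes [1] and Li, Sauer and Yorke [16] bounded the number of isolated complex solutions by $\binom{2n}{n}$ (the BBLSY bound). Chen and Mehta [7] replaced this by the adjacency polytope bound $\mu_G$, which depends on the network graph $G$. Chen [6] proved that $\mu_G$ equals the BKK bound, and Davis and Chen [8] computed it for many graphs. As a count of complex solutions it cannot be improved.

The first problem posed in [7], however, asks for the maximum number of isolated *physical* solutions. It is answered there with the chain

$$\text{physical solution count}\;\le\;\text{complex solution count}\;\le\;\text{BKK bound}\;\le\;\text{AP bound},\tag{1}$$

where both counts refer to isolated non-deficient solutions. The first inequality is valid for generic injections. In general it needs an argument, because an isolated real point can lie on a complex curve.

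For unrestricted polynomial systems this phenomenon is known to break Bézout's inequality (see Fulton's example, reproduced in [3, Example 1.8]). Such examples use sums of squares of high degree, which are not available among the load flow equations. Continua of load flow solutions have also been observed [1, 17], but we know of no earlier network whose isolated physical solutions outnumber $\mu_G$. In the other direction, the real Bézout inequalities of Barone and Basu [3] lose a factor exponential in the number of variables, so they cannot detect the effect of a few cycles.

The main goal of this paper is to show that (1) fails and to find the order of the correct bound. For a fixed number $g$ of independent cycles, the largest possible ratio of the physical count to $\mu_G$ is of exact order $n^{2g}$. The theorems of [7] on complex solutions are not affected.

The paper is organized as follows. Sec. 2 fixes the model and the problem. Sec. 3 states the main theorem, settles radial networks, and proves the upper bound. Sec. 4 constructs networks that match it. Sec. 5 gives a passive example, and Sec. 6 discusses what remains open. The appendices contain the topological tool used in Sec. 3.

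## 2. Algebraic formulation

We use the model of [7]. The graph $G$ is connected, with buses $0,1,\dots,n$ and $n+g$ lines, so it has $g$ independent cycles. The entry $Y_{ij}$ of the complex admittance matrix is nonzero exactly when $i=j$ or $i$ and $j$ are adjacent. Symmetry of $Y$ is not required. The reference voltage $v_0$ is a nonzero real constant, and the injections $S_i\in\mathbb C$ are arbitrary. With $^*$ denoting conjugation, the load flow equations are

$$S_i=v_iI_i^*,\qquad I_i=\sum_{j=0}^nY_{ij}v_j,\qquad i=1,\dots,n.\tag{2}$$

A solution $v\in\mathbb C^n$ of (2) is called **physical**. It is **non-deficient** if no $v_i$ vanishes, and **isolated** if some neighborhood contains no other physical solution.

**Problem Statement** ([7, Problem 1]). Let $\iota(G)$ be the maximum, over all $Y$ and $S$, of the number of isolated non-deficient physical solutions. How large is $\iota(G)$?

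We write $\iota(n,g)$ for the maximum of $\iota(G)$ over all graphs with the given $n$ and $g$.

Replacing $v_i^*$ by an independent variable $u_i$, with $u_0=v_0$, gives the algebraic load flow equations

$$S_i=\sum_jY_{ij}^*v_iu_j,\qquad S_i^*=\sum_jY_{ij}u_iv_j .\tag{3}$$

By [7], they have at most $\mu_G$ isolated solutions in $(\mathbb C\setminus\{0\})^{2n}$. Here $\mu_G$ is the normalized volume of the convex hull of the points $(\mathbf e_i,\mathbf e_j)\in\mathbb R^{2n}$ with $Y_{ij}\ne0$, where $\mathbf e_0=\mathbf 0$.

We need the following facts about $\mu_G$. It does not decrease when a line is added [7]. It is multiplicative over the blocks of $G$, and equals $2$ for a single line and $6$ for a triangle [8, Theorem 13, Corollary 14, Example 21]. Hence $\mu_G\ge2^n$ always, and

$$\mu_G=(3/2)^g\,2^n\quad\text{if every block of $G$ is a line or a triangle.}\tag{4}$$

A physical solution with nonsingular Jacobian is isolated in (3) as well. By Sard's theorem, for each $Y$ and almost every $S$, all physical solutions are nonsingular. Any failure of (1) therefore requires special injections.

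We shall also use the branch variables familiar from distribution networks [2, 14]. Fix a spanning tree rooted at bus $0$, and let $p(i)$ be the parent of $i$. The $g$ remaining lines are called **chords**. Put

$$\rho_i=v_iu_i,\qquad w_i=v_iu_{p(i)},\qquad w_i'=u_iv_{p(i)},$$

and $z_{jk}=v_ju_k$ for both orientations of each chord. Then $\rho_0=v_0^2$, and (3) becomes linear:

$$\begin{aligned}Y_{ii}^*\rho_i+Y_{i,p(i)}^*w_i+\sum_{p(j)=i}Y_{ij}^*w_j'&=\sigma_i,\\ Y_{ii}\rho_i+Y_{i,p(i)}w_i'+\sum_{p(j)=i}Y_{ij}w_j&=\sigma_i'.\end{aligned}\tag{5}$$

Here $\sigma_i=S_i-\sum_kY_{ik}^*z_{ik}$ and $\sigma_i'=S_i^*-\sum_kY_{ik}z_{ki}$, with the sums taken over the chords at $i$. The new variables satisfy

$$w_iw_i'=\rho_i\,\rho_{p(i)},\qquad i=1,\dots,n.\tag{6}$$

Working from the leaves to the root, (5) expresses all $w_i$ and $w_i'$ as affine functions of $\rho$ and $z$. At a non-deficient solution the voltages are recovered from $v_i=v_{p(i)}w_i/\rho_{p(i)}$.

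## 3. The Maximum Number of Isolated Physical Solutions

**Theorem 1.** *Let $g\ge1$ and $n\ge24g$. Then*

$$2^n\Big(\frac{n}{400\,g}\Big)^{2g}\;\le\;\iota(n,g)\;\le\;2^n\Big(\frac{240\,n}{g}\Big)^{2g}.$$

*The lower bound already holds for a planar graph with $\mu_G=(3/2)^g2^n$.*

We prove the upper bound in this section and the lower bound in Sec. 4. The constants have not been optimized.

### 3.1 Radial networks

The count $2^n$ for trees is classical [13, 8]. What we need in addition is that no choice of parameters produces a curve of non-deficient complex solutions.

**Theorem 2.** *For arbitrary constants $\sigma_i,\sigma_i'\in\mathbb C$, the system (5), (6) has finitely many solutions with all $\rho_i\neq0$, and at most $2^n$ of them.*

*Proof.* Suppose that this set of solutions contains an irreducible curve. Regard $\rho_i,w_i,w_i'$ as rational functions on its smooth complete model $C$. No $\rho_i$ is identically zero.

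Fix a point of $C$, and let $\mathcal O$ be the ring of functions regular there. We claim that for each $i\ge1$ there is a constant $a_i\in\mathbb C$ with

$$w_i-a_i\rho_{p(i)}\in\mathcal O,\qquad w_i'-a_i^*\rho_{p(i)}\in\mathcal O.\tag{7}$$

Assume (7) for the children of $i$, if there are any. Then (5) gives

$$w_i=b\rho_i+r,\qquad w_i'=b^*\rho_i+r',\qquad b^*=-\frac{Y_{ii}+\sum_{p(j)=i}Y_{ij}a_j}{Y_{i,p(i)}},$$

with $r,r'\in\mathcal O$. If $b=0$ or $\rho_i\in\mathcal O$, take $a_i=0$. Otherwise $1/\rho_i\in\mathcal O$, and (6) gives

$$\rho_{p(i)}-|b|^2\rho_i=br'+b^*r+rr'/\rho_i\in\mathcal O .$$

Then (7) holds with $a_i=1/b^*$. This proves the claim.

Now suppose that $\rho_{p(i)}$ is a nonzero constant. By (7), $w_i$ and $w_i'$ have no pole anywhere on $C$, so they are constant. By (6), so is $\rho_i$. Starting from $\rho_0=v_0^2$, all coordinates are constant on $C$, a contradiction.

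The solutions are therefore finite in number. After eliminating $w$ and $w'$, they are isolated zeros of $n$ quadrics in $\mathbb C^n$, so Bézout's theorem gives the bound. ∎

**Corollary 3.** *If $G$ is a tree, then $\iota(G)=\mu_G=2^n$.*

*Proof.* Theorem 2 gives $\iota(G)\le2^n$. For equality take $Y_{ii}=1$, $Y_{i,p(i)}=-1$, $Y_{p(i),i}=-\varepsilon$ and $S_i=1$. At $\varepsilon=0$ the system is triangular. Each bus has two nonsingular solutions $v_i=tv_{p(i)}$, given by the real roots of $t(t-1)|v_{p(i)}|^2=1$. All $2^n$ solutions persist for small $\varepsilon\ne0$. ∎

### 3.2 Solution bound via independent cycles

The idea is to relax the $2g$ real equations that close the cycles. By Theorem 2, what remains is a complete intersection of dimension $2g$. Isolated physical solutions are strict local minima of a sum of squares on its real part. The variety may be singular or non-reduced, and its real points may disappear under perturbation, so we use the following lemma. It is proved in Appendix B.

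**Lemma 4.** *Let $F=(F_1,\dots,F_N)$ and $h$ be real polynomials in $\xi\in\mathbb C^M$, with $N\le M$. Let $U\subset\mathbb C^M$ be Zariski open and invariant under conjugation, and suppose that $V=U\cap F^{-1}(0)$ has complex dimension at most $M-N$. If $h$ has $r$ strict local minima on $V\cap\mathbb R^M$, then for some $s\in\mathbb C^N$ and $c\in\mathbb C^M$ the system*

$$F(\xi)=s,\qquad\nabla h(\xi)-c=\sum_{i=1}^N\lambda_i\nabla F_i(\xi)\tag{8}$$

*has at least $r$ isolated solutions $(\xi,\lambda)\in\mathbb C^{M+N}$.*

**Theorem 5.** *Every connected graph with $g\ge1$ satisfies $\iota(G)\le2^n\big(230\lceil n/g\rceil\big)^{2g}$.*

*Proof.* Let $\ell=\lceil n/g\rceil$. For some residue class modulo $\ell$, at most $n/\ell\le g$ non-reference buses have their depth in that class. Let $A$ consist of these buses and the non-reference endpoints of the chords. Put $K=2|A|\le6g$.

For $a\in A$, let $a^-$ be its nearest proper ancestor in $A\cup\{0\}$. Let $\pi_a$ be the set of buses on the tree path from $a$ to $a^-$, including $a$ and excluding $a^-$. Then $|\pi_a|\le\ell$.

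*The variety.* We use two groups of real variables:

- $x\in\mathbb R^{n+2g}$ consists of the $\rho_i$ and the real and imaginary parts of one $z_{jk}$ per chord. We set $z_{kj}=z_{jk}^*$.
- $y\in\mathbb R^K$ consists of the real and imaginary parts of new unknowns $\nu_a$, $a\in A$. We set $\nu_0=v_0$.

Solving (5) gives affine functions $w_i(x)$ and $w_i'(x)$, which are conjugate for real $x$. Let $F$ consist of the $n$ quadrics (6) and the real and imaginary parts of

$$\nu_a\prod_{i\in\pi_a}\rho_{p(i)}-\nu_{a^-}\prod_{i\in\pi_a}w_i,\qquad a\in A.\tag{9}$$

These are $N=n+K$ real polynomials in $M=n+2g+K$ variables. Let $U=\{\rho_1\cdots\rho_n\ne0\}\subset\mathbb C^M$ and $V=U\cap F^{-1}(0)$.

On $U$ the equations from (9) determine $y$ from $x$. For fixed complex values of the $2g$ chord variables, Theorem 2 leaves finitely many choices of $\rho$. Hence $\dim V\le2g=M-N$.

At a real point of $V$, define $v_i=v_{p(i)}w_i/\rho_{p(i)}$. By induction, $|v_i|^2=\rho_i$, $v_iv_{p(i)}^*=w_i$ and $v_a=\nu_a$. Therefore the non-deficient physical solutions correspond homeomorphically to the zeros on $V\cap\mathbb R^M$ of

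$$h=\sum_{\text{chords }jk}|z_{jk}-\nu_j\nu_k^*|^2 .$$

Isolated zeros of $h$ are strict local minima. By Lemma 4, it suffices to bound the number of isolated solutions of (8).

*The count.* This is a bihomogeneous version of the computation in [21]. The following table lists upper bounds for the bidegrees in $(x,y)$.

| Polynomial | Bidegree | Bidegree of its partial derivatives |
|---|---|---|
| quadrics (6) | $(2,0)$ | $(1,0)$ |
| equations (9) | $(\ell,1)$ | $(\ell,1)$ |
| $h$ | $(2,4)$ | $(1,3)$ |

Let $X$ and $Z$ be the hyperplane classes on $\mathbb P^{n+2g}\times\mathbb P^K$. Consider the projective bundle of one-dimensional quotients of

$$\mathcal O(1,3)\oplus\mathcal O(1,0)^{\oplus n}\oplus\mathcal O(\ell,1)^{\oplus K},$$

with tautological class $\zeta$. It compactifies the space of $(x,y,\lambda)$. Each of the $M$ gradient equations in (8) extends to a section of the tautological line bundle.

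All the line bundles involved are globally generated. Hence the number of isolated solutions is at most the intersection number $(2X)^n(\ell X+Z)^K\zeta^M$ [11, §12.2]. The class $\zeta^{N+2g}$ pushes forward to the complete homogeneous symmetric polynomial $H_{2g}$ in the classes of the summands. So this intersection number is $2^n$ times the coefficient of $X^{2g}Z^K$ in

$$(\ell X+Z)^K\,H_{2g}\big(X+3Z,\ \underbrace{X,\dots,X}_{n},\ \underbrace{\ell X+Z,\dots,\ell X+Z}_{K}\big).$$

All coefficients are nonnegative. We evaluate at $X=1/\ell$, $Z=1$, and use $H_{2g}(t_0,\dots,t_N)\le8^{2g}\prod_i(1-t_i/8)^{-1}$ for $0\le t_i<8$. The coefficient is then at most

$$\ell^{2g}\cdot2^K\cdot8^{2g}\cdot2\cdot\Big(1-\frac1{8\ell}\Big)^{-n}\Big(\frac43\Big)^K .$$

We have $(1-\frac1{8\ell})^{\ell}\ge\frac78$, $n\le g\ell$ and $K\le6g$. So the last expression is at most

$$\ell^{2g}\Big[\,2\cdot64\cdot\tfrac87\cdot\big(\tfrac83\big)^6\Big]^g\le(230\,\ell)^{2g}.\qquad∎$$

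If $n\ge24g$, then $\lceil n/g\rceil\le\frac{25}{24}\,n/g$, which gives the upper bound in Theorem 1.

## 4. Solution count for certain power networks

The construction has two parts. A radial part locks a voltage magnitude at any one of many levels, and contributes only the usual factor $2$ per bus to $\mu_G$. A triangle then frees the equations that would otherwise determine those magnitudes.

### 4.1 Tails

Fix $0<\delta<1$ and $\tau>0$. A **tail** of scale $\tau$ at a bus $c$ is a path $c-e-f$ with two new buses. The line $ce$ has conductance $1$, the line $ef$ has conductance $1+2\delta$, and

$$S_e=-\delta\tau^2,\qquad S_f=(1+2\delta)\tau^2 .$$

The equations (2) at $f$ and $e$ read

$$v_e=v_f-\frac{\tau^2}{v_f^*},\qquad v_c=(2+2\delta)v_e-(1+2\delta)v_f+\frac{\delta\tau^2}{v_e^*}.$$

Write $v_f=\tau xe^{\mathrm i\theta}$ with $x>0$. Since $v_e\ne0$, we have $x\ne1$, and

$$v_e=\tau\Big(x-\frac1x\Big)e^{\mathrm i\theta},\qquad v_c=\tau\phi(x)e^{\mathrm i\theta},\qquad\phi(x)=\frac{(x^2-2)(x^2-1-\delta)}{x(x^2-1)}.$$

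For $r>0$, a **state** of the tail at level $r$ is a solution $x>0$ of $\tau|\phi(x)|=r$. Given $v_c$ with $|v_c|=r$, the solutions $(v_e,v_f)$ correspond bijectively to the states. The current $v_c-v_e$ drawn by the tail is a real multiple of $v_c$, and the factor depends only on the state.

Define

$$\alpha=\max_{\sqrt{1+\delta}<x<\sqrt2}|\phi(x)|,\qquad\beta=\min_{0<x<1}|\phi(x)|,$$

and fix points $x_\alpha$ and $x_\beta$ where these values are attained.

**Lemma 6.** *We have $0<\alpha<1<\beta$, and $\alpha,\beta\to1$ as $\delta\to0$. There are at most four states at any level $r$. There are exactly four if $r<\tau\alpha$ or $r>\tau\beta$.*

*Proof.* Write

$$|\phi(x)|=\Big|\frac2x-x\Big|\cdot\Big|1-\frac{\delta}{x^2-1}\Big| .$$

Both factors exceed $1$ on $(0,1)$, and both lie in $(0,1)$ on $(\sqrt{1+\delta},\sqrt2)$. Fixing $x$ close to $1$ on either side and letting $\delta\to0$ gives the limits.

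Since $\phi$ is odd, each state $x$ gives a root $\pm x$ of the quartic equation $\phi=r/\tau$. So there are at most four.

The function $|\phi|$ tends to infinity at $0$, $1$ and $\infty$, and vanishes at $\sqrt{1+\delta}$ and $\sqrt2$. Hence there is always a state in $(1,\sqrt{1+\delta})$ and one in $(\sqrt2,\infty)$. There are two more in $(\sqrt{1+\delta},\sqrt2)$ if $r<\tau\alpha$, and two more in $(0,1)$ if $r>\tau\beta$. ∎

### 4.2 Banks of tails

Let $\kappa=\beta/\alpha>1$ and $m\ge2$. A **bank** at $c$ consists of $m$ tails at $c$, numbered $0,\dots,m-1$, where tail $j$ has scale $\kappa^j$. Consider the levels

$$r_k=\beta\kappa^{k-1}=\alpha\kappa^k\in(1,\kappa^{m-1}),\qquad k=1,\dots,m-1 .$$

A **locked configuration** is a choice of $k$, together with a state of every tail at level $r_k$, in which tail $k-1$ has state $x_\beta$ and tail $k$ has state $x_\alpha$.

**Lemma 7.** *A bank has $(m-1)4^{m-2}$ locked configurations. In each of them it draws a current $\eta v_c$, where $\eta\in\mathbb R$ depends only on the configuration. If a solution of the tail equations is in a locked configuration, then every sufficiently close solution is in the same configuration. In particular it has the same $|v_c|$.*

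*Proof.* We have $r_k>\kappa^j\beta$ for $j<k-1$, and $r_k<\kappa^j\alpha$ for $j>k$. So each of the other $m-2$ tails has four states, which gives the count. The statement about the current follows from Sec. 4.1.

At a nearby solution, the state of tail $k-1$ still lies in $(0,1)$, so $|v_c|\ge\kappa^{k-1}\beta=r_k$. The state of tail $k$ still lies in $(\sqrt{1+\delta},\sqrt2)$, so $|v_c|\le\kappa^k\alpha=r_k$. Thus $|v_c|=r_k$. There are finitely many states at this level, so none of them has moved. ∎

The two opposing folds play the role of the sum of squares in Fulton's example. The point of the construction is that each of the $m-1$ levels costs only a constant fraction of the $4^m$ states.

### 4.3 Triangles

Let $v_0=1$. A **module** has buses $c_1,c_2,d_1,d_2$, the lines $0c_1$ and $c_1c_2$, and the triangle $c_2d_1d_2$. It carries a bank of $m$ tails at each of $c_1$ and $c_2$, so it has $4m+4$ non-reference buses. By Lemma 6 we can choose $\delta$ with $\kappa^{m-1}<3/2$.

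Let $J_1$ and $J_2$ be the currents flowing into the two banks. The four new buses have zero injection, and their rows of $Y$ are defined by

$$\begin{aligned}I_{c_1}&=R\,(v_{c_1}-v_{c_2}-v_0)+J_1,\\ I_{c_2}&=R\,(v_{c_2}-v_{c_1})+v_{d_1}-v_{d_2}+J_2,\\ I_{d_1}=I_{d_2}&=v_{c_2}+v_{d_1}+v_{d_2},\end{aligned}\tag{10}$$

where $R>0$ is large. Every entry of $Y$ required by the graph is nonzero, and row $0$ plays no role. The triangle can absorb an arbitrary current at $c_2$, like the norator of circuit theory [5].

**Proposition 8.** *For $R$ large enough, a module has at least $2(m-1)^216^{m-2}$ isolated non-deficient physical solutions.*

*Proof.* At a non-deficient solution the four currents in (10) vanish. Choose a locked configuration for each bank, with levels $r,r'\in(1,3/2)$ and current factors $\eta_1,\eta_2$. The first equation becomes

$$(1+\eta_1/R)\,v_{c_1}=1+v_{c_2},\qquad|v_{c_1}|=r,\quad|v_{c_2}|=r'.\tag{11}$$

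There are finitely many configurations. So for large $R$ the lengths $(1+\eta_1/R)r$, $r'$ and $1$ all lie in $[1,3/2)$, for every choice. They satisfy the strict triangle inequalities, and (11) has exactly two solutions.

Each solution of (11) determines the tail voltages. The remaining equations then give

$$v_{d_1}+v_{d_2}=-v_{c_2},\qquad v_{d_1}-v_{d_2}=R-\eta_1v_{c_1}-\eta_2v_{c_2}.$$

For large $R$, both $v_{d_1}$ and $v_{d_2}$ are nonzero.

By Lemma 7, any nearby physical solution is in the same two configurations. It therefore satisfies the same system (11), and coincides with the given solution. So each of these solutions is isolated. Different choices give different solutions, and Lemma 7 gives the count. ∎

*Proof of the lower bound in Theorem 1.* Put $m=\lfloor n/(4g)\rfloor-1$. Since $n\ge24g$, we have $m-1\ge n/(4g)-3\ge n/(8g)$.

Attach $g$ modules to bus $0$. Attach the remaining $n-g(4m+4)$ buses to bus $0$ as leaves, each with two solutions as in Corollary 3. These pieces share only the reference bus, so their equations are independent. Since $2\cdot16^{m-2}=2^{4m+4}/2^{11}$, the resulting graph satisfies

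$$\iota(G)\ge2^n\Big(\frac{(m-1)^2}{2^{11}}\Big)^g\ge2^n\Big(\frac{n^2}{2^{17}g^2}\Big)^g\ge2^n\Big(\frac n{400\,g}\Big)^{2g}.\tag{12}$$

Its blocks are lines and $g$ triangles, so it is planar and (4) applies. ∎

**Corollary 9.**

*(A) For fixed $g\ge1$ and $n\to\infty$, the maximum of $\iota(G)/\mu_G$ over connected graphs with $n$ non-reference buses and $g$ independent cycles is $\Theta(n^{2g})$.*

*(B) For every positive multiple $n$ of $604$, there is a planar graph with $\iota(G)>1.003^n\mu_G$.*

*Proof.* Part (A) follows from Theorem 1 and $\mu_G\ge2^n$. For (B), take $n=604g$, so that $m=150$. By (4) and (12), $\iota(G)/\mu_G\ge(149^2/3072)^g>7^{n/604}>1.003^n$. ∎

## 5. A passive 200 bus system

The triangle in (10) is an active device. We now show that (1) also fails for networks made of resistors, inductors and one ideal phase shifter. Such a network is **passive**, meaning that $Y+Y^{\mathsf H}$ is positive semidefinite.

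Take buses $0,c,d_1,d_2$, with a bank of $m$ tails at $c$ and, say, $\delta=1/2$. Then $n=2m+3$. The other lines are as follows.

- The line $0c$ has conductance $1$.
- The lines $cd_2$ and $d_1d_2$ are inductors of admittance $-2\mathrm i$.
- The line $cd_1$ is a unit conductance in series with a $90^\circ$ phase shifter. It draws the current $v_c+\mathrm iv_{d_1}$ from $c$ and $v_{d_1}-\mathrm iv_c$ from $d_1$, and it dissipates $|v_c+\mathrm iv_{d_1}|^2$.

The injections are $S_c=S_{d_2}=0$ and $S_{d_1}=(1+\mathrm i)v_0^2/4$.

**Theorem 10.** *For $v_0>0$ large enough, this passive network with one cycle has at least $\frac{m-1}{96}\,\mu_G$ isolated non-deficient physical solutions.*

*Proof.* At a non-deficient solution $I_{d_2}=0$, that is, $v_{d_2}=(v_c+v_{d_1})/2$. Substituting this, the two paths from $c$ to $d_1$ cancel in one direction and add in the other:

$$I_{d_1}=(1-\mathrm i)\,v_{d_1},\qquad I_c=(2-\mathrm i)\,v_c+2\mathrm i\,v_{d_1}-v_0+J,$$

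where $J$ is the current into the bank. The equation at $d_1$ therefore says only that $|v_{d_1}|=v_0/2$.

Choose a locked configuration, with level $r$ and current factor $\eta$. The equation at $c$ becomes

$$(2+\eta-\mathrm i)\,v_c+2\mathrm i\,v_{d_1}=v_0,\qquad|v_c|=r,\quad|v_{d_1}|=v_0/2 .$$

This describes a triangle with sides $|2+\eta-\mathrm i|\,r$, $v_0$ and $v_0$. The first side is positive because $\eta$ is real.

Take $v_0$ larger than $|2+\eta-\mathrm i|\,r$ and $2r$ for all locked configurations. Then each configuration gives exactly two solutions, and $v_{d_2}\ne0$ at both. They are isolated by Lemma 7, as in Proposition 8.

The total is $2(m-1)4^{m-2}=(m-1)4^m/8$, while (4) gives $\mu_G=3\cdot2^{n-1}=12\cdot4^m$. ∎

The choice $m=98$ gives a network with 200 buses and the following comparison.

| Quantity | Value |
|---|---|
| Isolated non-deficient physical solutions | at least $97\cdot2^{193}$ |
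| Isolated non-deficient complex solutions | at most $96\cdot2^{193}$ |
| BKK bound and AP bound | $96\cdot2^{193}$ |
| BBLSY bound | $\binom{398}{199}$ |

Joining $g$ copies of the network at the reference bus gives passive networks with $\iota(G)/\mu_G\ge((m-1)/96)^g$. For any fixed $m\ge98$, this ratio is exponential in the number of buses.

## 6. Conclusion and Outlook

The AP bound is a valid bound for isolated complex solutions, for nonsingular physical solutions, and for all non-deficient solutions of radial networks. It is not a valid bound for isolated physical solutions in general. With $g$ cycles and $n\ge24g$, the worst case is $2^n(\Theta(n/g))^{2g}$. For fixed $g$, any correction of the AP bound by a factor depending only on $n$ and $g$ must have order at least $n^{2g}$, and that order suffices.

The extra solutions lie on complex components of positive dimension. A homotopy method that collects only the isolated complex solutions and then selects the real ones will miss them.

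Our examples have three limitations, and each leaves a question open.

1. They use buses with zero injection and a non-symmetric admittance matrix. We do not know whether the AP bound can be exceeded with symmetric $Y$.
2. They do not exclude curves of physical solutions alongside the isolated ones. We do not know whether the AP bound can be exceeded when the entire physical solution set is finite.
3. For passive networks and fixed $g$, we obtain an excess of order $n^g$, against the upper bound $n^{2g}$.

We also do not claim that the BBLSY bound can be exceeded.

## Appendix A. Nearby cycles and microsupport

We recall the results used in the proof of Lemma 4. Sheaves on a closed analytic subset of a complex manifold are extended by zero. We write $\psi$ and $\varphi$ for nearby and vanishing cycles, and $SS$ for microsupport.

**(P1)** If $Z$ is a local complete intersection of pure dimension $d$, not necessarily reduced, then $\mathbb C_Z[d]$ is perverse [9, Theorem 5.1.20].

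**(P2)** The functors $\psi_t[-1]$ and $\varphi_t[-1]$ preserve perversity [9, Theorem 5.2.21].

**(P3)** Characteristic cycles are additive in distinguished triangles. The characteristic cycle of a perverse sheaf is effective, and its support is the microsupport [9, §4.3 and §5.2]. Hence, in a triangle $\mathcal A\to\mathcal B\to\mathcal C$ of perverse sheaves, $SS(\mathcal A)\subset SS(\mathcal B)$.

**(P4)** Let $U$ be a complex manifold, $\Delta$ a disc with coordinate $t$, and $W\subset U\times\Delta$ a closed analytic set. Suppose that over $t\ne0$ the set $W$ is smooth and $t|_W$ is a submersion. Then $SS(\psi_t\mathbb C_W)\subset T^*U$ is contained in the limit, as $t\to0$, of the conormal bundles of the fibers $W_t$ [12, Theorem 5.5], [4].

**(P5)** Let $V\subset U$ be a closed analytic set, $p\in V$, and $f$ holomorphic near $p$. The stalk of $\varphi_{f-f(p)}\mathbb C_V$ at $p$ is the reduced cohomology of the Milnor fiber of $f|_V$ at $p$, which counts as nonzero when that fiber is empty [9, §4.2]. This stalk vanishes unless $(p,df(p))\in SS(\mathbb C_V)$ [15, §8.6].

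Comparing a singular fiber with a smooth one through (P1) and (P2) is an idea used for Betti number bounds in [19]. Characteristic cycles are used to count limits of critical points in [20], and nearby cycles of complete intersections along a generic line are studied in [10]. Below we combine these ideas with complex conjugation.

## Appendix B. The local minimum lemma

*Proof of Lemma 4.* We may assume $r\ge1$. Then $V$ is a nonempty complete intersection of pure dimension $d=M-N$.

*Step 1: a smoothing.* The critical values of $F$ lie in a proper algebraic subset of $\mathbb C^N$. Choose $s_0$ outside it. Then $ts_0$ is a regular value for all $t\ne0$ in a small disc $\Delta$. Let

$$W=\{(\xi,t)\in U\times\Delta:\ F(\xi)=ts_0\}.$$

Every fiber of $t|_W$ has dimension at most $d$, so $W$ is a complete intersection of pure dimension $d+1$. Its fiber over $0$ is $V$.

Let $\Lambda\subset U\times\mathbb C^M\times\mathbb C$ be the closure of the set of $(\xi,\omega,t)$ such that $t\ne0$, $ts_0$ is a regular value, $F(\xi)=ts_0$, and $\omega$ lies in the span of the $\nabla F_i(\xi)$. This is an algebraic set of pure dimension $M+1$, and no component lies in $\{t=0\}$. Its fiber $\Lambda_0$ over $t=0$ therefore has dimension at most $M$.

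By (P1) and (P2), all three terms of the triangle

$$\mathbb C_V[d]\longrightarrow\psi_t\mathbb C_W[d]\longrightarrow\varphi_t\mathbb C_W[d]$$

are perverse. By (P3) and (P4),

$$SS(\mathbb C_V)\subset\Lambda_0.\tag{13}$$

*Step 2: local minima are detected by $\Lambda_0$.* Let $f$ be a real polynomial with a local minimum on $V\cap\mathbb R^M$ at $p$. Its Milnor fiber at $p$ is

$$\Phi=\{\xi\in V:\ \|\xi-p\|\le\varepsilon,\ f(\xi)=f(p)-\varepsilon'\},\qquad0<\varepsilon'\ll\varepsilon\ll1 .$$

This is a compact semialgebraic set, hence a finite polyhedron. It is invariant under conjugation, and it has no real point because $p$ is a local minimum.

If $\Phi$ were nonempty and acyclic, the Lefschetz fixed point theorem would give a fixed point of conjugation. So the reduced cohomology of $\Phi$ is nonzero. By (P5) and (13), $(p,\nabla f(p))\in\Lambda_0$.

*Step 3: counting.* Define

$$\Theta:\Lambda\to\mathbb C^M\times\mathbb C,\qquad\Theta(\xi,\omega,t)=(\nabla h(\xi)-\omega,\ t).$$

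Since $\dim\Lambda_0\le M$, the fiber $\Theta^{-1}(c,0)$ is finite for all $c$ outside a proper algebraic subset. Choose such a $c$ that is real and small.

Take disjoint small balls in $U$ around the $r$ strict local minima of $h$. For $c$ small enough, $f=h-c\cdot\xi$ has a local minimum on $V\cap\mathbb R^M$ inside each ball. By Step 2, the finite fiber $\Theta^{-1}(c,0)$ has at least $r$ points.

As $\Lambda$ has pure dimension $M+1$, the map $\Theta$ is finite and open near each of these points. So for small $t\ne0$, the fiber $\Theta^{-1}(c,t)$ has at least $r$ isolated points. At such $t$ the gradients $\nabla F_i$ are independent along $F=ts_0$, and $\omega=\sum_i\lambda_i\nabla F_i(\xi)$ for a unique $\lambda$. These points therefore give $r$ isolated solutions of (8) with $s=ts_0$. ∎

## References

1. J. Baillieul and C. I. Byrnes, *Geometric critical point analysis of lossless power system models*, IEEE Trans. Circuits Syst. 29 (1982), 724–737.
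2. M. E. Baran and F. F. Wu, *Optimal sizing of capacitors placed on a radial distribution system*, IEEE Trans. Power Delivery 4 (1989), 735–743.
3. S. Barone and S. Basu, *On a real analogue of Bezout inequality and the number of connected components of sign conditions*, arXiv:1303.1577.
4. J. Briançon, P. Maisonobe and M. Merle, *Localisation de systèmes différentiels, stratifications de Whitney et condition de Thom*, Invent. Math. 117 (1994), 531–550.
5. H. J. Carlin, *Singular network elements*, IEEE Trans. Circuit Theory 11 (1964), 67–72.
6. T. Chen, *Unmixing the mixed volume computation*, arXiv:1703.01684.
7. T. Chen and D. Mehta, *On the network topology dependent solution count of the algebraic load flow equations*, arXiv:1512.04987 (2015).
8. R. Davis and T. Chen, *Computing volumes of adjacency polytopes via draconian sequences*, arXiv:2007.11051.
9. A. Dimca, *Sheaves in Topology*, Springer, 2004.
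10. R. Fernandes and K. Takeuchi, *Euler obstructions and Verdier specializations*, arXiv:2609.01020.
11. W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.
12. V. Ginzburg, *Characteristic varieties and vanishing cycles*, Invent. Math. 84 (1986), 327–402.
13. S. X. Guo and F. M. A. Salam, *Determining the solutions of the load flow of power systems: theoretical results and computer implementation*, Proc. 29th IEEE Conf. Decision and Control, 1990.
14. R. A. Jabr, *Radial distribution load flow using conic programming*, IEEE Trans. Power Syst. 21 (2006), 1458–1459.
15. M. Kashiwara and P. Schapira, *Sheaves on Manifolds*, Springer, 1990.
16. T.-Y. Li, T. Sauer and J. A. Yorke, *Numerical solution of a class of deficient polynomial systems*, SIAM J. Numer. Anal. 24 (1987), 435–451.
17. J. Lindberg, A. Zachariah, N. Boston and B. Lesieutre, *The distribution of the number of real solutions to the power flow equations*, arXiv:2010.03069.
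18. J. Marecek, T. McCoy and M. Mevissen, *Power flow as an algebraic system*, arXiv:1412.8054.
19. L. Maxim, L. Păunescu and M. Tibăr, *Vanishing cohomology and Betti bounds for complex projective hypersurfaces*, Ann. Inst. Fourier 72 (2022).
20. L. Maxim, J. I. Rodriguez and B. Wang, *A Morse theoretic approach to non-isolated singularities and applications to optimization*, J. Pure Appl. Algebra 226 (2022).
21. J. Nie and K. Ranestad, *Algebraic degree of polynomial optimization*, SIAM J. Optim. 20 (2009), 485–502.
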